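# A Sharp Second-Order Efficiency Bound for Robust Shape Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust shape estimators must cope with an unknown random scale in every observation. When the dimension $p$ and sample size $n$ grow with $p/n\to c$, Tyler's M-estimator (TME) and the spatial sign covariance matrix (SSCM) both agree to first order with the sample covariance of the latent Gaussian data. The SSCM was recently shown to have the smaller Frobenius risk at second order. We determine the unavoidable cost of the unknown scales at this order. The latent sample covariance can be reconstructed with limiting mean-squared Frobenius error $2c/J$ and no less, where $J$ is given by a cubic integral of the limiting spectral density. The result extends to every smooth eigenvalue shrinkage rule. It holds for all $c>0$ and all rotationally equivariant estimators, including maximum likelihood estimators that know a smooth law of the scales. A closed-form reweighting of the SSCM attains the bound to any prescribed accuracy. TME never attains it, and the SSCM does so only for asymptotically spherical shapes. After optimal shrinkage, the SSCM beats TME at a nonspherical shape exactly when the second moment of the population spectrum is below $1/(1-c)$.

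## I. INTRODUCTION

Many procedures in signal processing, control and finance need a matrix that summarizes how the coordinates of a random vector vary together. Under heavy tails the sample covariance is unreliable for this purpose, and its population counterpart may be infinite. A standard remedy is to regard each observation as a Gaussian vector multiplied by an unknown factor:
$$X_i=\sqrt{W_i}\,G_i,\qquad i=1,\dots,n.\tag{1}$$
Here $W_i>0$, the $G_i$ are i.i.d. $N_p(0,\Sigma)$, and the target is the *shape matrix* $\Sigma$, normalized by $\operatorname{tr}\Sigma=p$. If the mixing variables $W_i$ were known, inference would rest on the latent sample covariance $S=n^{-1}\sum_iG_iG_i^\top$.

Two substitutes for $S$ are in common use. Tyler's M-estimator [1] exists for $n>p$ and is the trace-$p$ solution of
$$\hat\Sigma_{\rm TME}=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{X_i^\top\hat\Sigma_{\rm TME}^{-1}X_i}.\tag{2}$$
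The spatial sign covariance matrix [2], which we abbreviate as $\hat S$, is
$$\hat S=\frac1n\sum_{i=1}^nY_iY_i^\top,\qquad Y_i=\sqrt p\,\frac{X_i}{\|X_i\|}.\tag{3}$$

In fixed dimension, efficiency theory decides between them. TME is the maximum likelihood estimator (MLE) based on the directions of the data, the SSCM is asymptotically inadmissible [3], and the semiparametric bound is known [4].

When $p$ grows with $n$, the available theory describes individual estimators. It includes spectral limits and fluctuations [5], [6], [7] and optimal error rates [8]. The closest work to ours is that of Elmerraji, Spall and Díaz [9]. They show that the SSCM has smaller risk than TME by an amount of order one when $p/n\to c<1$. They also prove a Cramér–Rao bound for unbiased estimators, and note that a framework covering MLEs is missing.

Their comparison raises a more basic question. The SSCM gains by shrinking eigenvalues slightly, but explicit shrinkage [10] gains an amount of order $p$ and can be applied to either estimator. What matters in the end is the error that shrinkage cannot remove. How small can that error be, and which estimator makes it smallest?

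**Main contribution.** We show that a robust estimator acts as a small deterministic shrinkage of $S$ plus noise, whose size is described by a single number $\kappa$. The SSCM has $\kappa=\beta_2:=\lim p^{-1}\operatorname{tr}\Sigma^2$, and TME has $\kappa=1/(1-c)$. We prove that the optimal value over all rotationally equivariant estimators is $1/J$, where
$$J=\omega(c)+\frac{4\pi^2c^2}{3}\int_0^\infty x^2F'(x)^3\,dx,\qquad 
\omega(c)=\begin{cases}1-c+c^2/3,&c\le1,\\ 1/(3c),&c\ge1,\end{cases}\tag{4}$$
and $F$ is the limiting spectral distribution of $S$. For $c\le1$ the optimum is below $3$ for every population spectrum, whereas the values for the SSCM and TME can both be arbitrarily large.

The integral in (4) is a multiplicative analogue of Voiculescu's free Fisher information [11]. The estimator that approaches the bound reweights the spatial signs using a shrunken precision matrix. That idea appears in the iterative method of Hediger, Näf and Wolf [12], whose risk is studied by simulation.

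## II. PRELIMINARIES AND ASSUMPTIONS

Write $\tau(A)=p^{-1}\operatorname{tr}A$, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{Risk}(\delta)=\mathbb E\|\delta-\Sigma\|_F^2$. The $n\times p$ matrices $X$ and $G$ have rows $X_i^\top$ and $G_i^\top$. An estimator is *equivariant* if $\delta(XO)=O^\top\delta(X)O$ for all orthogonal $O$. It is *distribution-free* if it depends only on $Y_1,\dots,Y_n$.

**Definition 1 (Asymptotic dominance [9]).** An estimator $\delta$ asymptotically dominates $\delta'$ if $\liminf[\operatorname{Risk}(\delta')-\operatorname{Risk}(\delta)]>0$.

**Assumption 1 (Proportional regime).** The ratio $c_p=p/n$ tends to $c\in(0,\infty)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical distribution converges to a law $H$ with moments $\beta_k$.

Assumption 1 is in force throughout. We have $\beta_1=1$. Unless $H$ is a point mass, $\beta_2>1$ and $\beta_3>\beta_2^2$. The next assumption is needed only to bound estimators that use the lengths $\|X_i\|$.

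**Assumption 2 (Smooth mixing law).** The $W_i$ are i.i.d. and independent of $G$, with a law that does not depend on $\Sigma$. The variable $\log W_i$ has an absolutely continuous density, whose logarithmic derivative $\psi$ satisfies $\mathbb E\psi(\log W_i)^2=o(p)$.

This covers the Student, Laplace and $K$ distributions. It also covers elliptical $\alpha$-stable laws with $\alpha<2$, because Kanter's representation [13] writes $\log W_i$ as a multiple of a log-exponential variable plus an independent term.

The empirical spectral distribution $F^S$ of $S$ converges to a compactly supported law $F$ with mean one. This law puts mass $\min(1,1/c)$ on $(0,\infty)$, where it has a continuous density $F'$ [14], [15]. By [10, Theorems 1.2 and 1.4], there is a bounded function $\xi$ such that
$$\tau(\Sigma\varphi(S))\to\int\xi\varphi\,dF\tag{5}$$
almost surely for continuous $\varphi$. Thus $f=\xi$ minimizes the limit of $p^{-1}\operatorname{Risk}(f(S))$. We call $\xi$ the *optimal shrinkage rule*.

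A function is *smooth* if it is $C^\infty$ and it and its derivatives grow at most polynomially. When $c<1$, we treat $1/x$ as smooth by modifying it below $\lambda_-(1-\sqrt c)^2/2$. With square brackets denoting divided differences, define
$$\begin{aligned}
K(a,b)&=\int x^2ab\,dF-c\int xa\,dF\int xb\,dF,\\
\ell(b)&=\int xb\,dF+c\iint xy\,b[x,y]\,dF(x)dF(y),\\
\mathcal E(f)&=\iint xy\,f[x,y]^2\,dF(x)dF(y),\\
\gamma_a(x)&=2x\Big(xa(x)-\int y^2a(y)\,dF(y)\Big),\qquad
\Lambda f(x)=x\int y\,f[x,x,y]\,dF(y).
\end{aligned}$$
The form $K$ is nonnegative by Cauchy–Schwarz, and $\mathcal E(f)=1$ for $f(x)=x$.

For random quantities, $O(r)$ and $o(r)$ are meant in $L^k$ for every fixed $k$. We write $V\prec r$ if $V=O(p^\epsilon r)$ for all $\epsilon>0$. A maximum of $n$ variables that are uniformly $\prec r$ is again $\prec r$. An event is *overwhelming* if its complement has probability $O(p^{-D})$ for every $D$.

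For a $p\times p$ matrix $A$ and a vector $e\in\mathbb R^n$, put
$$q_i(A)=\frac{G_i^\top AG_i}{p}-\tau(SA),\qquad \Delta_e=\frac1n\sum_ie_iG_iG_i^\top,\qquad \bar e=\frac1n\sum_ie_i .$$
The entries of $q(A)$ sum to zero.

**Definition 2 (Profile).** Let $a$ be polynomially bounded and continuous $F$-almost everywhere on $(0,\infty)$. A random vector $e$ has *profile* $a$ if $\|e\|_\infty\prec p^{-1/2}$ and $\|e-q(a(S))\|=o(1)$ in Euclidean norm.

We also use the *averaged model*, in which $\Sigma$ is replaced by $Q\Sigma Q^\top$ for a Haar orthogonal matrix $Q$. Averaging does not change the risk of an equivariant estimator. Two technical propositions, proved in the Supplement, supply the random matrix input.

**Proposition 1 (Conditional precision matrix).** In the averaged model let $\Theta=\mathbb E[\Sigma^{-1}\mid S]$. Then $\Theta$ commutes with $S$, and there is a nonincreasing $\theta:[0,\infty)\to[1/\lambda_+,1/\lambda_-]$ with $\tau(S^2(\Theta-\theta(S))^2)=o(1)$. For smooth $b$,
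$$\int x\theta\,dF=1,\qquad K(\theta,b)=\ell(b),\qquad K(\theta,\theta)=J.\tag{6}$$
Moreover $xF'(x)\le\sqrt{x/\lambda_-}/(\pi c)$. Finally, $\omega(c)<J\le1$, with $J=1$ if $\beta_2=1$, and $\inf_HJ=\omega(c)$.

**Proposition 2 (Perturbation of the weights).** Work in either model. Let $A,B$ be symmetric $S$-measurable matrices with $\|A\|_{\rm op}=O(1)$ and $\|B\|_F=O(\sqrt p)$. Let $e,e'$ have profiles $a,a'$, and let $f,b$ be smooth. Derivatives of matrix functions are taken at $S$.

(a) We have $\|q(B)\|_\infty\prec p^{-1/2}$, $\|q(B)\|=O(1)$ and
$$q(A)^\top q(B)=\tfrac2c\big[\tau(SASB)-c\,\tau(SA)\tau(SB)\big]+o(1).$$

(b) Taylor terms and remainders of order $k$ in $\Delta_e,\Delta_{e'}$ have Frobenius norm $\prec p^{-(k-1)/2}$. Furthermore,
$$\|Df[\Delta_e]\|_F^2=2cK(a,a)\mathcal E(f)+o(1),$$
$$\langle B,D^2f[\Delta_e,\Delta_{e'}]\rangle=4cK(a,a')\,\tau(B\,\Lambda f(S))+o(1).$$

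(c) If $\operatorname{tr}\Delta_e=O(1)$, then
$$\langle B,Df[\Delta_e]\rangle=\tau(BSf'(S))\operatorname{tr}\Delta_e+\tau\big(B\,(f'\gamma_a)(S)\big)+o(1).$$

(d) Let $v$ be any random vector with $\|v\|_\infty\prec p^{-1/2}$, and put
$$S_v=S-\Delta_v,\qquad s_i=p^{-1}(1-v_i)\,G_i^\top b(S_v)G_i-\tau(S_vb(S_v)).$$
Then $\|s\|_\infty\prec p^{-1/2}$ and
$$\|s-q(b(S))+\ell_S(b)(v-\bar v\mathbf 1)\|=o(1),$$
where $\ell_S$ is $\ell$ computed with $(c_p,F^S)$ in place of $(c,F)$.

## III. MAIN RESULTS

We first describe estimators that are weighted versions of $S$. The lower bound will not be restricted to this class.

**Definition 3 (Regular estimator).** A distribution-free equivariant estimator $\hat\Sigma$ of trace $p$ is *regular with profile $a$* if $\hat\Sigma=S-\Delta_e$ for some $e$ with profile $a$. Its *noise level* is $\kappa=K(a,a)$.

Such an estimator divides $X_iX_i^\top$ by an estimate of $W_i$, and $e_i$ is the relative error made. By Proposition 2(a), the average of the $e_i^2$ is $(2\kappa+o(1))/p$.

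**Lemma 1 (Shrinkage–noise decomposition).** Let $\hat\Sigma$ be regular with profile $a$, and let $f$ be smooth. Then
$$\mathbb E\|f(\hat\Sigma)-f(S)\|_F^2\to2c\kappa\,\mathcal E(f).\tag{7}$$
Put $h_{f,a}=2c\kappa\Lambda f-f'\gamma_a$. If $R$ is a random symmetric matrix with $\|R-r(S)\|_{\rm op}=o(1)$ for a smooth $r$, then
$$\operatorname{Risk}\big(f(\hat\Sigma)+R/p\big)-\operatorname{Risk}(f(S))\to2\int(f-\xi)(h_{f,a}+r)\,dF+2c\kappa\,\mathcal E(f).\tag{8}$$

*Proof.* Let $V=f(\hat\Sigma)-f(S)$. Up to a remainder of Frobenius norm $\prec p^{-1}$,
$$V=-Df[\Delta_e]+\tfrac12D^2f[\Delta_e,\Delta_e].$$
Proposition 2(b) gives (7).

Now take $B=f(S)-\Sigma$. The difference of losses in (8) equals $2\langle B,V+R/p\rangle+\|V\|_F^2+o(1)$. Since $\operatorname{tr}\Delta_e=\operatorname{tr}S-p=O(1)$, parts (b) and (c) give
$$\langle B,V+R/p\rangle=-\tau(BSf'(S))(\operatorname{tr}S-p)+\tau\big(B(h_{f,a}+r)(S)\big)+o(1).$$
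By (5), both normalized traces converge to constants. Because $\operatorname{tr}S-p$ has mean zero, the first term vanishes in expectation, and (8) follows. ∎

The first term in (8) is the effect of implicit shrinkage. It can be adjusted at will through $r$, and it vanishes at $f=\xi$. The second term is unaffected by such adjustments.

**Lemma 2 (Profiles of the SSCM and TME).**

(a) The SSCM is regular with $a=1$ and $\kappa=\beta_2$.

(b) If $c<1$, TME is regular with $a_T(x)=1/((1-c)x)$ and $\kappa=1/(1-c)$.

*Proof.* (a) The SSCM corresponds to $e^0_i=1-p/\|G_i\|^2$. Since $\|G_i\|^2/p=1+q_i(I)+O(1/p)$, we have $e_i^0-q_i(I)\prec p^{-1}$. Also $K(1,1)=\int x^2dF-c=\beta_2$.

(b) Write $\hat\Sigma_{\rm TME}=S-\Delta_e$ with $1-e_i=p/(G_i^\top\hat\Sigma_{\rm TME}^{-1}G_i)$, and let $w_i$ be these weights rescaled to have average one. The $w_i$ are invariant under invertible linear maps of the data. Hence [5, Lemmas 2.1 and 2.2] gives
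$$\mathbb P(\max_i|w_i-1|>\epsilon)\le Cne^{-n\epsilon^2/C}$$
for all $\epsilon$ below a fixed constant. The trace constraint fixes the common factor, and also gives the crude bound $0<1-e_i\le np/\|G_i\|^2$. It follows that $\|e\|_\infty\prec p^{-1/2}$. The identity
$$\operatorname{tr}S-p=\operatorname{tr}\Delta_e=p\,\tau(S)\bar e+c_p\,e^\top q(I)$$
then shows $\bar e\prec p^{-1}$.

Apply Proposition 2(d) with $v=e$ and $b(x)=1/x$. On an overwhelming event, $s=0$ by (2), and $\ell_S(b)=1-c_p$. Therefore $\|(1-c_p)e-q(b(S))\|=o(1)$. Finally, $K(1/x,1/x)=1-c$. ∎

As a check, take $f(x)=x$. Wishart moments give $\int(x-\xi)x\,dF=c$ and $\int(x-\xi)x^2dF=2c\beta_2+c^2$, so $\int(x-\xi)\gamma_1\,dF=2c\beta_2$. Also $\gamma_{a_T}=0$. Thus
$$\operatorname{Risk}(\hat S)-\operatorname{Risk}(S)\to-4c\beta_2+2c\beta_2,\qquad 
\operatorname{Risk}(\hat\Sigma_{\rm TME})-\operatorname{Risk}(S)\to\frac{2c}{1-c}.$$
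These are the constants of [9], now split into shrinkage and noise.

We turn to the lower bound. Let $M$ be a symmetric equivariant function of $S$ with $\mathbb E\|M\|_F^2=O(p)$. Say that $M$ *has shrinkage function* $f$ if $\mathbb E\tau(M\varphi(S))\to\int f\varphi\,dF$ for all $\varphi\in C_c^\infty$. The basic example is $M=f(S)$, but $M$ need not depend smoothly on $S$.

**Theorem 1 (Efficiency bound).** Let $\delta$ be any equivariant estimator. Suppose that $\delta$ is distribution-free or that Assumption 2 holds. If $M$ has a smooth shrinkage function $f$, then
$$\liminf\ \mathbb E\|\delta-M\|_F^2\ \ge\ \frac{2c}{J}\,\mathcal E(f).\tag{9}$$

The proof is in the Appendix. The estimator may be biased, and it may use the mixing law and the eigenvalues of $\Sigma$. Equivariance of $\delta$ can be dropped if the error is maximized over the orientations $Q\Sigma Q^\top$.

To read (9) as a risk bound, take $M=\mathbb E[\delta\mid S]$. This is an estimator in the latent Gaussian model, and
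$$\operatorname{Risk}(\delta)=\operatorname{Risk}(M)+\mathbb E\|\delta-M\|_F^2.\tag{10}$$
So (9) bounds the amount by which $\delta$ falls behind its own Gaussian counterpart. This applies in particular to the Student and $\alpha$-stable MLEs.

**Corollary 1 (Risk bounds).** Let $\delta$ be as in Theorem 1.

(a) Let $R_G^*$ be the smallest risk of an equivariant estimator that observes $G$. If $\xi$ has a smooth version, then
$$\liminf\,[\operatorname{Risk}(\delta)-R_G^*]\ge2c\,\mathcal E(\xi)/J.$$

(b) If $\delta$ is unbiased at every trace-$p$ shape matrix, then
$$\liminf\,[\operatorname{Risk}(\delta)-pc_p]\ge c\beta_2+2c/J.$$

*Proof.* For distribution-free $\delta$ the mixing law is irrelevant, so we may impose Assumption 2.

(a) In the averaged model take $M=\mathbb E[\Sigma\mid S]=\mathbb E[\Sigma\mid G,W]$. It is equivariant and attains $R_G^*$, and $\operatorname{Risk}(\delta)=R_G^*+\mathbb E\|\delta-M\|_F^2$. Its shrinkage function is $\xi$ by (5).

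(b) We have $\operatorname{Risk}(S)=pc_p+c\beta_2+o(1)$. It suffices to treat subsequences on which $\operatorname{Risk}(\delta)\le\operatorname{Risk}(S)+O(1)$. The estimator $M=\mathbb E[\delta\mid S]$ is unbiased. Differentiating $\mathbb E_\Sigma(M-S)=0$ in traceless directions shows that $M-S$ is uncorrelated with $\langle A,S-\Sigma\rangle$ whenever $\operatorname{tr}(A\Sigma^2)=0$.

Every entry of $S-\Sigma-N$ has this form, where $N=(\operatorname{tr}S-p)\Sigma^2/\operatorname{tr}\Sigma^2$. Since $\mathbb E\|N\|_F^2=O(1/p)$,
$$\operatorname{Risk}(M)-\operatorname{Risk}(S)=\mathbb E\|M-S\|_F^2+2\mathbb E\langle M-S,N\rangle\ge\tfrac12\mathbb E\|M-S\|_F^2-O(1/p).$$
Hence $\mathbb E\|M-S\|_F^2=O(1)$, so $M$ has shrinkage function $f(x)=x$. Now combine (9) and (10). ∎

For equivariant estimators, part (b) adds $2c/J$ to the Cramér–Rao bound of [9]. The classical variance inflation factor $1+2/p$ would suggest adding only $2c$.

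The smoothness condition in (a) is mild. For $c\ne1$ and $x>0$, [10] gives $\xi=1/(x|m(x)|^2)$, with $m$ as in (S2) below. This function is analytic where $F'>0$ and continues analytically across regular square-root edges.

We now construct an estimator that approaches the bound. Let $\mathcal B$ be the span of $1,x,\dots,x^d$, to which $1/x$ may be added if $c<1$. Hats on $K$, $\ell$ and $h$ mean that $(c,F)$ is replaced by $(c_p,F^{\hat S})$.

Let $\hat b$ minimize $\hat K(b,b)$ over $b\in\mathcal B$ subject to $\hat\ell(b)=1$. This requires one linear solve of size $\dim\mathcal B$. As a safeguard, set $\hat b=1$ if the matrix of $\hat K$ in the monomial basis has an eigenvalue below $1/p$. Define
$$\hat\Sigma_{\mathcal B}=\frac1n\sum_{i=1}^n\Big[1-\frac{Y_i^\top\hat b(\hat S)Y_i}{p}+\tau\big(\hat S\,\hat b(\hat S)\big)\Big]Y_iY_i^\top.\tag{11}$$
This estimator is distribution-free, has trace $p$, and uses no population quantity. With the polynomial basis it costs $O(d)$ matrix products and is defined also for $p>n$.

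**Theorem 2 (Attainment and dominance).** Let $f$ be smooth.

(a) The estimator $\hat\Sigma_{\mathcal B}$ is regular, with noise level $\kappa_{\mathcal B}=\min\{K(b,b):b\in\mathcal B,\ \ell(b)=1\}$. For a constant $C=C(c,\lambda_-,\lambda_+)$,
$$J-\frac{C}{d+1}\le\frac1{\kappa_{\mathcal B}}\le J.$$

(b) With the infimum taken over the estimators in Theorem 1,
$$\lim\ \inf_\delta\ \mathbb E\|\delta-f(S)\|_F^2=\frac{2c}{J}\,\mathcal E(f).$$

(c) Let $\hat\Sigma$ be regular with a smooth profile $a$ and noise level $\kappa$. Then $\delta=f(\hat\Sigma_{\mathcal B})+p^{-1}(\hat h_{f,a}-\hat h_{f,\hat b})(\hat S)$ satisfies
$$\operatorname{Risk}(f(\hat\Sigma))-\operatorname{Risk}(\delta)\to2c(\kappa-\kappa_{\mathcal B})\,\mathcal E(f).$$
For the SSCM, $\kappa>\kappa_{\mathcal B}$ whenever $\beta_2>1$ and $d\ge1$. For TME, $\kappa>\kappa_{\mathcal B}$ whenever $1/x\in\mathcal B$ or $d$ is large enough.

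*Proof.* (a) The form $K$ is positive definite on $\mathcal B$. Indeed, $K(b,b)=0$ forces $xb(x)$ to be constant on the infinite set $\operatorname{supp}F\setminus\{0\}$, and to vanish there if $c<1$. So the minimizer $b_*$ is unique.

The coefficients of $\hat K$ and $\hat\ell$ are polynomials in $c_p$ and finitely many moments $\tau(\hat S^k)$. These moments differ from $\tau(S^k)$ by $\prec p^{-1/2}$, and $\tau(S^k)$ is within $O(1/p)$ of its mean by Gaussian concentration. Thus the coefficients of $\hat b$ are within any fixed $\epsilon$ of those of $b_*$ on an overwhelming event. The safeguard and the inequality $\hat K(\hat b,\hat b)\le\hat K(1,1)$ keep them polynomially bounded elsewhere. They therefore converge in every $L^k$.

For fixed $b\in\mathcal B$, apply Proposition 2(d) with $v=e^0$. The vector with entries $s_i^b=Y_i^\top b(\hat S)Y_i/p-\tau(\hat Sb(\hat S))$ has profile $b-\ell(b)$. By linearity, $s^{\hat b}$ has profile $b_*-1$. The weight of $G_iG_i^\top$ in (11) is $(1-e_i^0)(1-s_i^{\hat b})$, and $e_i^0s_i^{\hat b}\prec p^{-1}$. Hence (11) has profile $1+(b_*-1)=b_*$.

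By (6),
$$\frac1{\kappa_{\mathcal B}}=\max_{0\ne b\in\mathcal B}\frac{K(\theta,b)^2}{K(b,b)}=J-\min_{b\in\mathcal B}K(\theta-b,\theta-b).$$
Let $L=\lambda_+(1+\sqrt c)^2$. The density bound of Proposition 1 gives $K(\theta-b,\theta-b)\le C\int_0^L(\theta-b)^2dx$. Since $\theta$ is bounded and monotone, its $j$th Chebyshev coefficient on $[0,L]$ is $O(1/j)$. Truncating the series at degree $d$ leaves squared error at most $C/(d+1)$.

(b) Combine Theorem 1 with (7) and (a), and let $d\to\infty$.

(c) Apply (8) to both estimators. The shrinkage terms agree, which leaves the stated limit.

For the SSCM, the function $b_0(x)=x-\beta_2-2c$ has $\ell(b_0)=0$. Using $\int x^3dF=\beta_3+3c\beta_2+c^2$, we get $K(1,b_0)=\beta_3-\beta_2^2>0$. So $b=1$ is not the minimizer.

For TME, $J>\omega(c)>1-c$ settles the case of large $d$. If $1/x\in\mathcal B$, the functions $b_t=t+(1-t)a_T$ satisfy $\ell(b_t)=1$ and
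$$K(b_t,b_t)=1+t^2(\beta_2-1)+(1-t)^2\frac{c}{1-c}.\tag{12}$$
This is strictly decreasing at $t=0$. ∎

Part (c) holds for every smooth shrinkage rule, including the optimal one. The inefficiency of the SSCM and TME therefore cannot be repaired by shrinking them. We can also rank the two once their implicit shrinkage is put on an equal footing.

**Corollary 2 (SSCM versus TME after shrinkage).** Let $c<1$ and $\beta_2>1$, and write $T=\hat\Sigma_{\rm TME}$.

(a) If $\xi$ has a smooth version, then $\mathcal E(\xi)>0$ and
$$\operatorname{Risk}(\xi(\hat S))-\operatorname{Risk}(\xi(T))\to2c\,\mathcal E(\xi)\Big(\beta_2-\frac1{1-c}\Big).$$
Both estimators are asymptotically dominated by $\xi(\hat\Sigma_{\mathcal B})$ with $\mathcal B=\operatorname{span}\{1,1/x\}$, for which
$$\frac1{\kappa_{\mathcal B}-1}=\frac1{\beta_2-1}+\frac{1-c}{c}.\tag{13}$$

(b) The estimator $T'=T-\frac2p\big(T^2-\tau(T^2)T\big)$, which involves no population quantity, satisfies
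$$\operatorname{Risk}(\hat S)-\operatorname{Risk}(T')\to2c\Big(\beta_2-\frac1{1-c}\Big).$$

*Proof.* For (a), use (8) with $f=\xi$, and minimize (12) over $t$. If $\mathcal E(\xi)=0$, then $\xi$ is $F$-almost everywhere constant on $(0,\infty)$. The identities $\int x\xi\,dF=\beta_2$ and $\int x^2\xi\,dF=\beta_3+c\beta_2$ would then force $\beta_3=\beta_2^2$, which is excluded. For (b), use (8) with $f(x)=x$ and $r=-\gamma_1$. ∎

## IV. NUMERICAL RESULTS

We evaluate the constants on two spectra used in [9], where one fifth of the eigenvalues are $\rho$ times the rest. The table lists noise levels computed from Lemma 2 and (13). These are closed-form values, not simulations.

| $\rho$ | $c$ | SSCM | TME | (11) with $\operatorname{span}\{1,1/x\}$ | Better of SSCM and TME after shrinkage |
|---|---|---|---|---|---|
| 8 | 0.1 | 2.361 | 1.111 | 1.103 | TME |
| 8 | 0.5 | 2.361 | 2 | 1.576 | TME |
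| 8 | 0.9 | 2.361 | 10 | 2.182 | SSCM |
| 100 | 0.1 | 4.625 | 1.111 | 1.108 | TME |
| 100 | 0.5 | 4.625 | 2 | 1.784 | TME |
| 100 | 0.9 | 4.625 | 10 | 3.584 | SSCM |

Without shrinkage the SSCM has the lower risk in all six cases [9]. After shrinkage the ranking reverses in four. Enlarging $\mathcal B$ brings the noise level down to $1/J$. For every spectrum this is below $1/\omega(c)$, which is about $1.107$, $1.714$ and $2.703$ at the three aspect ratios.

## V. CONCLUSION

In the proportional regime, not knowing the mixing variables has an exact second-order cost, governed by the constant $J$ in (4). The cost stays bounded across $n=p$ and across all population spectra, and knowing a smooth mixing law does not reduce it. The directional MLE never attains it. One explicit reweighting of the SSCM has efficiency $1-O(1/d)$.

Two limitations remain. First, the shrinkage rule $f$ is fixed, so we do not count the error from estimating $\xi$, which arises with Gaussian data too. Second, we have not proved that Corollary 1(a) is sharp relative to the exact finite-sample optimum $R_G^*$. Our estimators approach the same constant relative to $\operatorname{Risk}(\xi(S))$.

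## APPENDIX: PROOF OF THEOREM 1

The proof has three steps. We construct a random matrix $Z$ orthogonal to every function of the data, compute its norm, and compute its inner product with $M$. This follows the pattern of the van Trees inequality [16], with the $n$ mixing variables as parameters.

Work in the averaged model, where $\mathbb E\|\delta-M\|_F^2$ is unchanged. If $\delta$ is distribution-free, we may take the $\log W_i$ to be independent standard Gaussians. So Assumption 2 holds in both cases. We may also assume that $f$ has compact support, $\mathcal E(f)>0$ and $\mathbb E\|\delta\|_F^2<\infty$.

*Step 1: an orthogonal matrix statistic.* The map $(G_i,\log W_i)\mapsto(e^tG_i,\log W_i-2t)$ leaves $X$ unchanged. Make this substitution in the expectation of a bounded function of $X$, and differentiate at $t=0$. This is justified because the densities are differentiable in $L^1$. With $\psi_i=\psi(\log W_i)$, we obtain
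$$\mathbb E\big[G_i^\top\Sigma^{-1}G_i-p+2\psi_i\mid X\big]=0.$$
Conditioning first on $(G,W)$ replaces $\Sigma^{-1}$ by $\Theta$. This replacement lowers the variance of the score, and is the source of the improvement over the classical bound. Subtracting the average over $i$ and dividing by $p$ gives
$$\mathbb E[\sigma_i\mid X]=0,\qquad \sigma_i=q_i(\Theta)+\tfrac2p(\psi_i-\bar\psi).$$
Define
$$Z=Df(\hat S)\Big[\frac1n\sum_i\sigma_iY_iY_i^\top\Big].$$
The coefficient of each $\sigma_i$ is a bounded function of $X$, so $\mathbb E\langle\delta,Z\rangle=0$.

Split $Z=Z_1+Z_2$ according to the two terms of $\sigma_i$. Then $\mathbb E[Z_2\mid G]=0$ and
$$\mathbb E\|Z_2\|_F^2\le Cnp^{-2}\,\mathbb E\|\hat S\|_{\rm op}^2\,\mathbb E\psi_1^2\to0.$$

*Step 2: the norm of $Z$.* Put $e^*_i=(1-e_i^0)q_i(\Theta)$, so that $Z_1=Df(S-\Delta_{e^0})[\Delta_{e^*}]$. By Propositions 1 and 2(a), $\|q(\Theta-\theta(S))\|=o(1)$. Hence $e^*$ has profile $\theta$. Also $\operatorname{tr}\Delta_{e^*}=c_p\sum_iq_i(\Theta)=0$.

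Up to a remainder of Frobenius norm $\prec p^{-1}$,
$$Z_1=Df[\Delta_{e^*}]-D^2f[\Delta_{e^0},\Delta_{e^*}].\tag{14}$$
Proposition 2(b) and (6) give
$$\mathbb E\|Z\|_F^2\to2cJ\,\mathcal E(f).\tag{15}$$

*Step 3: the inner product with $M$.* Put $z=f'\gamma_\theta-4c\Lambda f$, and note that $K(1,\theta)=\ell(1)=1$. By (14) and Proposition 2(b,c),
$$\langle B,Z_1-z(S)/p\rangle=o(1)$$
for every sequence of symmetric $S$-measurable $B$ with $\|B\|_F\le\sqrt p$. Choose $B$ of norm $\sqrt p$ in the direction of $\mathbb E[Z_1\mid S]-z(S)/p$. Conditioning on $S$ shows that the latter matrix has Frobenius norm $o(p^{-1/2})$. Therefore
$$\mathbb E\langle M,Z\rangle=\mathbb E\tau(Mz(S))+o(1)\to\int fz\,dF.$$
For the last limit, approximate $z$ in $L^2(F)$ by $\varphi\in C_c^\infty$ and use Cauchy–Schwarz. This works because $z$ is continuous $F$-almost everywhere, so that $\mathbb E\tau((z-\varphi)^2(S))\to\int(z-\varphi)^2dF$.

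It remains to evaluate the integral. By (6),
$$\int b\gamma_\theta\,dF=2c\iint xy\,b[x,y]\,dF\,dF$$
for smooth $b$. The identity $f(x)f[x,x,y]+f(y)f[y,y,x]=(ff')[x,y]-f[x,y]^2$ gives
$$4c\int f\Lambda f\,dF=2c\iint xy\,(ff')[x,y]\,dF\,dF-2c\,\mathcal E(f).$$
Taking $b=ff'$ and subtracting, we find $\int fz\,dF=2c\,\mathcal E(f)$.

Thus $\mathbb E\langle M-\delta,Z\rangle\to2c\,\mathcal E(f)$. By Cauchy–Schwarz and (15),
$$\liminf\mathbb E\|\delta-M\|_F^2\ge\frac{(2c\,\mathcal E(f))^2}{2cJ\,\mathcal E(f)}=\frac{2c}{J}\,\mathcal E(f).\qquad∎$$

# Supplement

## S1. PROOF OF PROPOSITION 1

The function $\theta$ is the precision shrinkage rule of [10, Theorem 1.5], where it is obtained as a weak limit. We need strong convergence, which we deduce from monotonicity.

*Monotonicity.* Let $\Sigma_0$ be the unrotated shape matrix. By Bayes' rule,
$$\Theta=-\frac2n\nabla_S\log\mathbb E_Q\exp\Big(-\frac n2\operatorname{tr}(Q\Sigma_0^{-1}Q^\top S)\Big).$$
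The logarithm is a convex, orthogonally invariant function of $S$. By invariance, $\Theta$ commutes with every orthogonal matrix that commutes with $S$. Hence $\Theta=\theta_S(S)$ for a scalar function $\theta_S$ with values in $[1/\lambda_+,1/\lambda_-]$.

Compare the gradient at $S$ with the gradient at the matrix obtained by exchanging two eigenvalues $x,y$. Convexity gives $(\theta_S(x)-\theta_S(y))(x-y)\le0$. We may therefore extend $\theta_S$ to a nonincreasing function on $[0,\infty)$ with the same bounds.

*Weak limit.* Let $\varphi$ be a polynomial, and let $x_1,\dots,x_p$ be the eigenvalues of $S$. Gaussian integration by parts for the vector field $G\mapsto G\varphi(S)$ gives
$$n\,\mathbb E\operatorname{tr}(\Sigma^{-1}S\varphi(S))=\mathbb E\Big[n\sum_k\varphi(x_k)+\sum_{k,l}x_l\,\varphi[x_k,x_l]+\sum_kx_k\varphi'(x_k)\Big].$$
The variance of $\tau(\Sigma^{-1}S\varphi(S))$ tends to zero by the Gaussian Poincaré inequality. Conditioning on $S$, we obtain the $L^2$ limit
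$$\int x\theta_S\varphi\,dF^S\to\int\varphi\,dF+c\iint y\,\varphi[x,y]\,dF\,dF.\tag{S1}$$

*Strong limit.* Every subsequence has a further subsequence along which, almost surely, $\|S\|_{\rm op}$ is bounded, $F^S\to F$, and (S1) holds for all monomials. Fix such an outcome. By Helly's theorem, every subsequence of the $\theta_S$ has a pointwise convergent subsequence, with a nonincreasing limit $\tilde\theta$.

Monotonicity gives $\theta_S(x_n)\to\tilde\theta(x)$ whenever $x_n\to x$ and $\tilde\theta$ is continuous at $x$. Since $F$ has no atoms in $(0,\infty)$, the right side of (S1) equals $\int x\tilde\theta\varphi\,dF$. This determines $\tilde\theta$ $F$-almost everywhere on $(0,\infty)$.

Fix one such limit and call it $\theta$. The same continuity argument gives $\int x^2(\theta_S-\theta)^2dF^S\to0$. This convergence therefore holds in probability along the full sequence, and in every $L^k$ because $\|S\|_{\rm op}=O(1)$.

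Taking $\varphi=1$ and $\varphi=xb$ in (S1) yields the first two identities in (6) for polynomial $b$. They extend to smooth $b$ by approximation in $C^1$.

*Density bound.* By [15], at each $x>0$ with $F'(x)>0$ we have $F'(x)=\operatorname{Im}m/(\pi c)$, where $m=m(x)$ solves
$$x=-\frac1m+c\int\frac{t}{1+tm}\,dH(t).\tag{S2}$$
Taking imaginary parts in (S2), and in (S2) multiplied by $m$, gives
$$\frac1{|m|^2}=c\int\frac{t^2\,dH}{|1+tm|^2},\qquad x=c\int\frac{t\,dH}{|1+tm|^2}.$$
Hence $x|m|^2\le1/\lambda_-$. This proves the stated bound on $u(x):=xF'(x)$.

*The formula for $J$.* The function $u$ is bounded and compactly supported. By (6) and antisymmetry of the Hilbert transform,
$$x\theta(x)=1+c+2c\ \mathrm{p.v.}\!\int\frac{u(y)}{x-y}\,dy$$
almost everywhere on $\{u>0\}$. On that set, the function
$$\Phi(\zeta)=1+c+2c\int\frac{u(y)}{\zeta-y}\,dy$$
has boundary values $x\theta-2\pi icu$ from the upper half-plane. Elsewhere its boundary values are real.

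Since $\Phi-1-c$ lies in every Hardy space $H^r$ with $1<r<\infty$, we have $\Phi^3-(1+c)^3\in H^2$. This function is therefore the Cauchy integral of its imaginary part:
$$\Phi(\zeta)^3-(1+c)^3=\int_0^\infty\frac{-6c\,(x\theta)^2u+8\pi^2c^3u^3}{x-\zeta}\,dx.$$
Let $\zeta\uparrow0$ along the negative axis, using monotone convergence on each term. Then $\Phi(\zeta)\to1+c-2\min(c,1)=|1-c|$, so
$$\int x^2\theta^2\,dF=\frac{(1+c)^3-|1-c|^3}{6c}+\frac{4\pi^2c^2}{3}\int_0^\infty\frac{u^3}{x}\,dx.$$
Subtracting $c$ gives $K(\theta,\theta)=J$.

*Range of $J$.* Clearly $J>\omega(c)$. Jensen's inequality gives $\mathbb E\tau((S\Theta)^2)\le\mathbb E\tau((S\Sigma^{-1})^2)\to1+c$, so $J\le1$. Also $1=K(\theta,1)^2\le J\beta_2$, so $J=1$ when $\beta_2=1$.

Finally, let $H$ have density $\epsilon/t$ on an interval chosen so that its mass and mean are one. By (S2),
$$x\operatorname{Im}m\le c\epsilon\int_0^\infty\operatorname{Im}\frac{m}{1+tm}\,dt=c\epsilon\arg m\le\pi c\epsilon.$$
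Thus $u\le\epsilon$ and $\int u^3/x\,dx\le\epsilon^2$. Letting $\epsilon\to0$ shows $\inf_HJ=\omega(c)$. ∎

## S2. PROOF OF PROPOSITION 2

Call a random quantity *small* if, for each $k$, its $L^k$ norm is $O(n^{-\eta})$ for some $\eta=\eta(k)>0$. The product of a small quantity and one that is $\prec1$ is $o(1)$. The following lemma is a Haar analogue of El Karoui's linearization of kernel matrices [17], and uses the same fourth-moment method.

**Lemma 3 (Products of Haar bilinear forms).** Let $o_1,\dots,o_n$ be the rows of a Haar orthogonal matrix. Let $A,B$ be real, symmetric, traceless $n\times n$ matrices with $\|A\|_{\rm op}\le1$ and $\|B\|_F\le\sqrt n$. Put
$$a_{ij}=o_i^\top Ao_j,\qquad b_{ij}=o_i^\top Bo_j,\qquad \mu=\operatorname{tr}(AB)/n.$$
Let $N$ have zero diagonal and off-diagonal entries $a_{ij}b_{ij}-\mu/n$. Then, uniformly in $A$ and $B$, the entries $a_{ij},b_{ij}$ are $O(n^{-1/2})$, and both $\sum_ia_{ii}b_{ii}-2\mu$ and $\|N\|_{\rm op}$ are small.

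*Proof.* Represent $[o_1,\dots,o_4]$ as $Z(Z^\top Z)^{-1/2}$, where $Z=[z_1,\dots,z_4]$ is a standard Gaussian $n\times4$ matrix. We have $(Z^\top Z/n)^{-1/2}=I+O(n^{-1/2})$ and $Z^\top BZ=O(\sqrt n)$. Hence, for $i,j\le4$,
$$\sqrt n\,b_{ij}=n^{-1/2}z_i^\top Bz_j+O(n^{-1/2}),\tag{S3}$$
and likewise for $A$. By exchangeability this gives the entrywise bounds. It also shows that $\sum_ia_{ii}b_{ii}$ and $\|N\|_F$ are $O(1)$. By interpolation, it now suffices to prove polynomial decay in a single $L^k$.

The variables $na_{ii}b_{ii}-2\mu$ are exchangeable. Their Gaussian counterparts in (S3) are independent and centered. Their average therefore has second moment $O(n^{-1/2})$.

For $N$, let $r_{ij}=(z_i^\top Az_j)(z_i^\top Bz_j)/n-\mu$. Wick's formula gives
$$\begin{aligned}\mathbb E[r_{12}r_{23}\mid z_1,z_3]={}&\Big(\frac{z_1^\top ABz_1}{n}-\mu\Big)\Big(\frac{z_3^\top ABz_3}{n}-\mu\Big)\\&+\frac{(z_1^\top A^2z_3)(z_1^\top B^2z_3)+(z_1^\top ABz_3)(z_1^\top BAz_3)}{n^2}.\end{aligned}$$
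This is $O(n^{-1/2})$, because $\|A^2\|_F,\|AB\|_F\le\sqrt n$ and $\|B^2\|_F\le n$. Conditional independence then gives $\mathbb E[r_{12}r_{23}r_{34}r_{41}]=O(1/n)$.

By (S3), the terms of $\mathbb E\operatorname{tr}N^4$ with four distinct indices sum to $O(n^{-1/2})$. There are $O(n^3)$ other terms, each $O(n^{-4})$. Thus $\mathbb E\|N\|_{\rm op}^4=O(n^{-1/2})$. ∎

**Part (a).** Replacing $G$ by $OG$, with $O$ an independent Haar matrix, preserves the law of $G$ and leaves $S$ unchanged. It turns $G_i^\top AG_j/n$ into $o_i^\top\tilde Ao_j$, where $\tilde A=GAG^\top/n$. We have
$$\frac{\operatorname{tr}\tilde A}{n}=c_p\tau(SA),\qquad \frac{\operatorname{tr}(\tilde A\tilde B)}{n}=c_p\tau(SASB),$$
together with $\|\tilde A\|_{\rm op}\le\|S\|_{\rm op}\|A\|_{\rm op}$ and $\|\tilde B\|_F\le\|S\|_{\rm op}\|B\|_F$. Apply Lemma 3 conditionally to the rescaled traceless parts of $\tilde A$ and $\tilde B$. The diagonal forms of the traceless parts are $c_pq_i(A)$ and $c_pq_i(B)$, which proves (a).

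The same application describes the matrix $\mathcal H(A,B)$ with entries $(G_i^\top AG_j)(G_i^\top BG_j)/n^2$:
$$\mathcal H(A,B)=c_p^2\,\tau(SA)\tau(SB)\,I+\mu\,\mathbf 1\mathbf 1^\top/n+N',\tag{S4}$$
where $\mu=O(1)$ and $\|N'\|_{\rm op}$ is small. Here $N'$ includes the diagonal errors, which are $\prec n^{-1/2}$.

By (a) and Definition 2, $\|e\|=O(1)$, $\mathbf 1^\top e=o(\sqrt n)$ and $e^\top e'=2K(a,a')/c+o(1)$. Consequently,
$$\operatorname{tr}(A\Delta_eB\Delta_{e'})=e^\top\mathcal H(A,B)\,e'=2cK(a,a')\,\tau(SA)\tau(SB)+o(1).\tag{S5}$$
By bilinearity, (S4) and (S5) extend to complex symmetric matrices. The errors are uniform over families of $A,B$ with common norm bounds.

**Part (b).** We have $\|\Delta_e\|_{\rm op}\le\|S\|_{\rm op}\|e\|_\infty\prec p^{-1/2}$ and $\|\Delta_e\|_F\le\|S\|_{\rm op}\|e\|=O(1)$. On an overwhelming event, the spectra of $S$ and its perturbations lie in a fixed compact interval. All quantities involved have polynomially bounded moments, so we may assume that $f$ and $b$ have compact support.

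Fourier inversion and Duhamel's formula then give finite complex measures $\nu_k$ on $\mathbb R^{k+1}$, invariant under permutations of the coordinates, such that
$$f[x_0,\dots,x_k]=\int e^{i\sum_jt_jx_j}\,d\nu_k,$$
$$D^kf[E_1,\dots,E_k]=\sum_\pi\int U_{t_0}E_{\pi(1)}U_{t_1}\cdots E_{\pi(k)}U_{t_k}\,d\nu_k.$$
Here $U_t=e^{itS}$, and $\pi$ runs over permutations of $\{1,\dots,k\}$. The same formula holds at any symmetric base point. Since the $U_t$ are unitary, the Taylor bounds follow.

Apply (S5) under the integrals. For the first derivative this gives
$$\|Df[\Delta_e]\|_F^2=2cK(a,a)\iint\tau(SU_{t_0+s_1})\,\tau(SU_{t_1+s_0})\,d\nu_1(t)\,d\nu_1(s)+o(1).$$
The double integral equals $\iint xy\,f[x,y]^2dF^SdF^S$, which tends to $\mathcal E(f)$.

For the second derivative, one of the two terms is
$$\int\operatorname{tr}(U_{t_1}\Delta_{e'}\,U_{t_2}BU_{t_0}\,\Delta_e)\,d\nu_2,$$
and the other has $e$ and $e'$ exchanged. Symmetry of $\nu_2$ lets us replace $U_{t_2}BU_{t_0}$ by its symmetric part. By (S5), each term equals
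$$2cK(a,a')\int\tau(SU_{t_1})\,\tau(BSU_{t_0+t_2})\,d\nu_2+o(1).$$
By dominated convergence we may replace $\tau(SU_{t_1})$ by $\int ye^{it_1y}dF(y)$. The integral then becomes $\tau(B\,\Lambda f(S))$, as required.

**Part (c).** Put $B'=Df[B]$ and $t=\tau(SB')/\tau(S)$. Then $\|B'\|_F=O(\sqrt p)$, and self-adjointness of $Df$ gives
$$\langle B,Df[\Delta_e]\rangle=\operatorname{tr}(B'\Delta_e)=t\operatorname{tr}\Delta_e+c_p\,e^\top q(B'-tI).$$
Since $\tau(S(B'-tI))=0$, part (a) shows that the last term is $2\tau\big(S^2a(S)(B'-tI)\big)+o(1)$. Now use $\tau(S)=1+o(1)$ and the identity $\tau(B'\varphi(S))=\tau(Bf'(S)\varphi(S))$, which holds for every function $\varphi$.

**Part (d).** Expand $b(S_v)$ to first order. The remainder has operator norm $\prec p^{-1}$. Uniformly in $i$, and up to an error $\prec p^{-1}$,
$$\frac{(1-v_i)G_i^\top b(S_v)G_i}{p}=\tau(Sb(S))(1-v_i)+q_i(b(S))-\frac{G_i^\top Db[\Delta_v]G_i}{p}.$$
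The vector $s$ is the left side minus its average over $i$. Apart from the constant $\tau(Sb(S))$, each term on the right is $\prec p^{-1/2}$. This proves the bound on $\|s\|_\infty$.

Let $\nu_1$ now be the measure associated with $b$. The vector with entries $G_i^\top Db[\Delta_v]G_i/p$ is $c_p^{-1}\int\mathcal H(U_{t_0},U_{t_1})\,v\,d\nu_1$. By (S4) and $\|v\|\prec1$, it equals
$$\Big(c_p\iint xy\,b[x,y]\,dF^SdF^S\Big)v,$$
up to a multiple of $\mathbf 1$ and an error of Euclidean norm $o(1)$. Centering removes the multiple of $\mathbf 1$, and the two coefficients of $v-\bar v\mathbf 1$ add up to $-\ell_S(b)$. ∎
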